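# A Short Proof of the Opper–Vivarelli Bounds on Bayes Errors for Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Opper and Vivarelli bounded the training, generalization and entropic errors of Gaussian process regression in terms of the eigenvalues of the covariance kernel. We derive all of their bounds, for fixed and for random inputs, from one application of the Cauchy–Schwarz inequality. As in their work, the target is drawn from the prior and the noise is Gaussian with known variance. The proof starts from the definitions of the errors. It needs no formula for the posterior, no infinite matrix and no matrix inequality.

## 1 Introduction

The bounds of Opper and Vivarelli [1] are a standard reference point for the learning curves of Gaussian processes (see e.g. [2, 3]). Their proof computes the posterior, writes each error as the trace of a function of an infinite matrix, and applies the convexity inequality of Peierls. The last step can be replaced by other matrix inequalities, such as Hadamard's [1] or the concavity of the log determinant [4], but the matrix expressions still have to be derived.

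This note avoids those expressions. For each coefficient of the target we write down a Gaussian variable which is correlated with that coefficient but independent of the data. It limits how well the coefficient can be estimated, and each of the three errors is a sum of monotone functions of such estimation errors. The ingredients are classical in estimation and communication theory and are credited where they occur. The contribution is their combination into a short proof of inequalities (11)–(16) of [1].

## 2 Regression with Gaussian processes

We use the model of [1]. The target is

$$\theta(x)=\sum_{k\ge0} w_k\phi_k(x), \tag{1}$$

where the $w_k\sim N(0,\lambda_k)$ are independent and the series converges in mean square at each $x$. The $\lambda_k$ and $\phi_k$ are the eigenvalues and eigenfunctions of the covariance kernel, and the $\phi_k$ are orthonormal with respect to a weight function $p(x)\ge0$. Terms with $\lambda_k=0$ are omitted. At fixed inputs $x^n=(x_1,\dots,x_n)$ one observes $y=(y_1,\dots,y_n)$, where

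$$y_i=\theta(x_i)+\xi_i$$

and the $\xi_i\sim N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of the $w_k$. The symbol $\mathbb E$ averages over target and noise. Put

$$V_{kk}=\sum_{i=1}^n\phi_k^2(x_i),\qquad s_k=\frac{\lambda_kV_{kk}}{\sigma^2}.$$

The proof rests on the centred variables

$$Z_k=w_k-\frac{\lambda_k}{\sigma^2}\sum_{i=1}^n\phi_k(x_i)\,\xi_i . \tag{2}$$

We have $\mathbb E[Z_ky_i]=\lambda_k\phi_k(x_i)-\lambda_k\phi_k(x_i)=0$, and $\mathbb E[Z_kw_l]=0$ for $l\ne k$. Since all variables are jointly Gaussian,

$$Z_k\ \text{ is independent of }\ \big(y,\,(w_l)_{l\ne k}\big). \tag{3}$$

## 3 Prediction and Bayes error

A hat denotes the posterior mean $\mathbb E[\,\cdot\,|\,y]$. It is an orthogonal projection in mean square, so (1) gives $\hat\theta(x)=\sum_k\hat w_k\phi_k(x)$. The Bayes error at a point is $\varepsilon(x)=\mathbb E(\theta(x)-\hat\theta(x))^2$, and the *generalization* and *training* errors are

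$$\varepsilon_g(x^n)=\int\varepsilon(x)\,p(x)\,dx,\qquad \varepsilon_t(x^n)=\frac1n\sum_{i=1}^n\varepsilon(x_i).$$

We express both through the errors of the single coefficients,

$$e_k=\mathbb E(w_k-\hat w_k)^2=\lambda_k-\mathbb E[\hat w_kw_k].$$

If $\sum_k\lambda_k<\infty$ (footnote 1 removes this condition from the bounds), Parseval's identity applied to $\theta-\hat\theta=\sum_k(w_k-\hat w_k)\phi_k$ gives

$$\varepsilon_g(x^n)=\sum_k e_k . \tag{4}$$

For the training error, note that $\hat\theta(x_i)-\theta(x_i)$ is orthogonal to all square integrable functions of $y$, and that it differs from $\xi_i$ by such a function, namely $\hat\theta(x_i)-y_i$. Hence

$$\varepsilon(x_i)=\mathbb E\big[(\hat\theta(x_i)-\theta(x_i))\,\xi_i\big]=\mathbb E[\hat\theta(x_i)\,\xi_i].$$

Sum over $i$, expand $\hat\theta$, and use (2):

$$n\,\varepsilon_t(x^n)=\sum_k\mathbb E\Big[\hat w_k\sum_i\phi_k(x_i)\xi_i\Big]=\sum_k\frac{\sigma^2}{\lambda_k}\,\mathbb E[\hat w_k(w_k-Z_k)].$$

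By (3) the term with $Z_k$ vanishes, and so

$$\varepsilon_t(x^n)=\frac{\sigma^2}{n}\sum_k\Big(1-\frac{e_k}{\lambda_k}\Big). \tag{5}$$

In matrix form, (5) is a trace identity familiar from multiuser receivers [5].

## 4 Entropic error

Let $L_t$ be the expected relative entropy from the true law of $y_t$ to its predictive law given $y_1,\dots,y_{t-1}$. In terms of the differential entropy $h$, this is $L_t=h(y_t\,|\,y_1,\dots,y_{t-1})-h(\xi_t)$. The *cumulative entropic error* is therefore

$$E(x^n)=\sum_{t=1}^nL_t=h(y)-h(\xi).$$

We reveal the coefficients one at a time, as in successive decoding [6]. Write $w_{<k}=(w_0,\dots,w_{k-1})$ and

$$H_k=h(y\,|\,w_{<k}),\qquad \tilde e_k=\mathbb E\big(w_k-\mathbb E[w_k\,|\,y,w_{<k}]\big)^2 .$$

Then $H_0=h(y)$. Also $H_k\to h(\xi)$, because given $w_{<k}$ the $n$ observations are Gaussian with covariances $\sigma^2\delta_{ij}+\sum_{l\ge k}\lambda_l\phi_l(x_i)\phi_l(x_j)\to\sigma^2\delta_{ij}$.

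Expanding $h(y,w_k\,|\,w_{<k})$ by the chain rule in both orders gives

$$H_k-H_{k+1}=h(w_k)-h(w_k\,|\,y,w_{<k})=\tfrac12\ln(\lambda_k/\tilde e_k),$$

since the last two entropies belong to scalar Gaussians with variances $\lambda_k$ and $\tilde e_k$. Summing over $k$,

$$E(x^n)=\frac12\sum_k\ln\frac{\lambda_k}{\tilde e_k}. \tag{6}$$

## 5 Bounds for a fixed set of inputs

It remains to bound $e_k$ and $\tilde e_k$ from below. The following lemma does both. It is a Gaussian case of the van Trees inequality [7, 8], in which $-Z_k/\lambda_k$ is the score of $w_k$. Its short proof is in the appendix.

**Lemma 1.** *If $g$ is a square integrable function of $y$ and $(w_l)_{l\ne k}$, then*

$$\mathbb E(w_k-g)^2\ \ge\ \frac{\lambda_k}{1+s_k}.$$

**Theorem 1.** *In the model of Section 2, let the inputs lie in any set $\mathcal D$, and put $v_k=\sup_{x\in\mathcal D}\phi_k^2(x)$. Then*

$$\varepsilon_t(x^n)\ \le\ \frac{\sigma^2}{n}\sum_k\frac{s_k}{1+s_k}\ \le\ \sigma^2\sum_k\frac{\lambda_kv_k}{\sigma^2+n\lambda_kv_k}, \tag{7}$$

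$$\varepsilon_g(x^n)\ \ge\ \sum_k\frac{\lambda_k}{1+s_k}\ \ge\ \sum_k\frac{\sigma^2\lambda_k}{\sigma^2+n\lambda_kv_k}, \tag{8}$$

$$E(x^n)\ \le\ \frac12\sum_k\ln(1+s_k)\ \le\ \frac12\sum_k\ln\Big(1+\frac{n\lambda_kv_k}{\sigma^2}\Big). \tag{9}$$

*A term with $v_k=\infty$ is read as its limit.*

*Proof.* By Lemma 1, both $e_k$ and $\tilde e_k$ are at least $\lambda_k/(1+s_k)$. Inserting this in (5), (4) and (6) gives the left inequalities.¹ The right ones follow from $s_k\le n\lambda_kv_k/\sigma^2$. ∎

## 6 Average case bounds

Now let the inputs be random, and write $\langle\cdots\rangle$ for the average over them.

**Theorem 2.** *In the model of Section 2, suppose that the inputs have a common marginal distribution. They need not be independent. With $u_k=\langle\phi_k^2(x_1)\rangle$, and the same convention for infinite values,*

$$\langle\varepsilon_t\rangle\le\sigma^2\sum_k\frac{\lambda_ku_k}{\sigma^2+n\lambda_ku_k},\qquad \langle\varepsilon_g\rangle\ge\sum_k\frac{\sigma^2\lambda_k}{\sigma^2+n\lambda_ku_k},$$

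$$\langle E\rangle\le\frac12\sum_k\ln\Big(1+\frac{n\lambda_ku_k}{\sigma^2}\Big).$$

*In particular, if the marginal has density $p$, then $u_k=1$ and*

$$\langle\varepsilon_t\rangle\ \le\ \sigma^2\sum_k\frac{\lambda_k}{\sigma^2+n\lambda_k}\ \le\ \langle\varepsilon_g\rangle. \tag{10}$$

*Proof.* As in [1], average the middle sums of (7)–(9), whose terms are nonnegative. The functions $s/(1+s)$ and $\ln(1+s)$ are concave, $1/(1+s)$ is convex, and $\langle s_k\rangle=n\lambda_ku_k/\sigma^2$. Apply Jensen's inequality to each term. ∎

## 7 Discussion

Theorems 1 and 2 contain all the bounds of [1]. That paper also expects (10) to become exact as $n\to\infty$, on heuristic and numerical grounds. No such claim is made here.

The shortest other proof that we know uses the infinite matrix

$$M_{kl}=\delta_{kl}+\sigma^{-2}\sqrt{\lambda_k\lambda_l}\,\sum_i\phi_k(x_i)\phi_l(x_i).$$

It has three stages:

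1. Solve for the posterior and rewrite the errors through $M^{-1}$ and $\det M$ (see [3, Section 2] for $\varepsilon_g$).
2. Justify the infinite inverse, traces and determinant.
3. Apply $(M^{-1})_{kk}\ge1/M_{kk}$ and Hadamard's inequality. One can replace the latter by integrating the training bound over the noise level, using the identity in [9, Theorem 2] or in the proof of [10, Lemma 2].

For $g=\hat w_k$, Lemma 1 is equivalent to $(M^{-1})_{kk}\ge1/M_{kk}$, so the inequality itself is not new. The saving is that $M$ is never constructed. The variable $Z_k$ yields both the lemma and the identity (5) without the posterior being computed, and the same lemma covers the entropic error.

The proof also explains the form of the bounds. Lemma 1 is attained by

$$g=w_k-\frac{Z_k}{1+s_k}=\frac{\lambda_k}{\sigma^2+\lambda_kV_{kk}}\sum_i\phi_k(x_i)\Big(y_i-\sum_{l\ne k}w_l\phi_l(x_i)\Big).$$

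Thus the middle sums in Theorem 1 result from estimating each coefficient as if all the others were known. In communication theory this idea is called the single-user bound [11].

## 8 Appendix: Proof of Lemma 1

From (2), $\mathbb E[w_kZ_k]=\lambda_k$ and $\mathbb E Z_k^2=\lambda_k(1+s_k)$. From (3), $\mathbb E[gZ_k]=0$. The Cauchy–Schwarz inequality then gives

$$\lambda_k^2=\big(\mathbb E[(w_k-g)Z_k]\big)^2\le\lambda_k(1+s_k)\,\mathbb E(w_k-g)^2. \qquad ∎$$

## Footnotes

¹ Only (4) used $\sum_k\lambda_k<\infty$. Without this condition, fix $m$ and put $g_k=\mathbb E[w_k\,|\,y,(w_l)_{l>m}]$ for $k\le m$. Extra conditioning cannot increase the Bayes error, so $\varepsilon(x)\ge\mathbb E\big(\sum_{k\le m}(w_k-g_k)\phi_k(x)\big)^2$. Integrating against $p$ and applying Lemma 1 gives $\varepsilon_g(x^n)\ge\sum_{k\le m}\lambda_k/(1+s_k)$ for every $m$.
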